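# A Locality Principle for Nonstationary Matérn Convolutions, with Nearly Minimax Tree Learning on Arbitrary Fixed Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based Gaussian process models usually obtain a factorized likelihood by assuming independence across cells. We show that for a broad class of nonstationary fields an approximate factorization holds without this assumption. The fields are finite sums of convolutions of known Matérn kernels with white noise. The log-intensities of the noises, and the log-variance of an optional nugget, are bounded measurable functions. Suppose the observations are predicted one after another, and consider those in a cube of side $t\le1$. Discarding all data outside the doubled cube, and changing these functions there within the same bounds, costs at most $C\log(2/t)$ in total expected log-score. The constant does not depend on the nugget or on the number, positions or order of the sites, provided the sites are not chosen from the responses. This yields a Bayesian tree model with leaf-specific covariances, an exact polynomial-time recursion and an oracle inequality. For Hölder log-intensities we determine the minimax Kullback–Leibler regret of every individual design up to logarithmic factors. The tree model attains it, up to such factors, for all smoothness levels up to its leaf degree plus one.

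## 1 Introduction

The covariance of a spatial process often changes over its domain, and it usually has to be learned from one realization. Partition models give each cell its own covariance parameters (Kim et al. 2005; Gramacy and Lee 2008; see also Ye and Ma 2026). In the classical versions the likelihood factorizes because different cells are declared independent.

The residual tree Gaussian process (ResTGP) of Ma and Ma (2026) weakens this to independence given knots at ancestral nodes. The tree can still be integrated out by a recursion. Ma and Ma prove posterior consistency for a regression function, and they leave leaf-specific parametric covariances (their Choice 3) for future work. Two questions remain. Does the likelihood of a nonstationary field really factorize over cells, to an accuracy that does not deteriorate as the cells fill with data? Can a tree model then learn the covariance as well as any other method?

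Earlier theory addresses parts of these questions under regular sampling. Dahlhaus (2000) localizes the likelihood of a time series. Anderes and Stein (2011) point out that a spatial likelihood has no evident decomposition into local terms, and they propose a weighted sum of stationary conditional log-densities. Results on kriging with a wrong covariance (Stein 1988; Kirchner and Bolin 2022) are asymptotic and compare the two covariances globally. Stein (2002) studies screening for stationary fields on lattices. Schäfer et al. (2021) obtain exponential screening for Green's functions of elliptic differential operators, with well-spread sites in a coarse-to-fine order. Minimax rates for local covariance parameters are known on grids (Hoffmann 1999; Shen and Hsing 2020), and Li et al. (2022) give posterior rates for stationary parameters with a nugget.

We answer both questions for nonstationary Matérn convolutions, with no regularity condition on the design.

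1. Everything outside a doubled cube, both data and covariance, affects the total log-score inside the cube by a logarithmic amount (Theorem 1). The bound does not involve the sample size, and its order cannot be improved.
2. A tree model whose leaves condition on earlier observations in a surrounding collar retains an exact recursion. It satisfies an oracle inequality for every bounded measurable parameter field (Theorem 2).
3. Over Hölder classes, the minimax regret of a design equals an explicit count of dyadic cubes, up to logarithms, and the tree model attains it (Theorem 3). Clustered designs and designs of low intrinsic dimension are included.

The proof rests on the fact that multiplication by a cutoff function is a triangular operator in the basis of kriging residuals, whatever the design. We combine this with a Caccioppoli-type iteration, a device used for rough-coefficient elliptic operators by Bebendorf and Hackbusch (2003).

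Section 2 defines the model and Section 3 gives the recursion. Section 4 states the results and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 A Collar Tree GP Modeling Framework

### 2.1 The nonstationary fields

Fix $d,m\ge1$, $b>0$, smoothness parameters $\nu_1,\dots,\nu_m>0$ and positive definite matrices $\Sigma_1,\dots,\Sigma_m$. Put $\tau_k=\nu_k+d/2$ and $\nu=\min_k\nu_k$. Let $G_k\in L^2(\mathbb R^d)$ have Fourier transform $(1+\omega^\top\Sigma_k\omega)^{-\tau_k/2}$, so that $G_k*G_k$ is a Matérn covariance.

Let $\Theta$ be the set of Borel maps $\theta=(\theta_0,\dots,\theta_m):\mathbb R^d\to[-b,b]^{m+1}$. At sites $x_1,\dots,x_n\in\mathscr D=[0,1)^d$ we observe

$$
y_i=\sum_{k=1}^m\int G_k(x_i-w)\,e^{\theta_k(w)/2}\,W_k(dw)+\{v\,e^{\theta_0(x_i)}\}^{1/2}\varepsilon_i .\tag{1}
$$

Here $v\ge0$, and the white noises $W_k$ and standard normal errors $\varepsilon_i$ are independent. Write $p_\theta$ for the density of $y$ and for its conditional densities.

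Model (1) is a process convolution in the spirit of Higdon et al. (1999). A constant $\theta$ gives a stationary field. Varying $\theta_1,\dots,\theta_m$ changes the local variance and the local mixture of ranges, orientations and smoothness levels. Varying $\theta_0$ gives input-dependent noise.

### 2.2 The model on leaf nodes

For an axis-parallel cube $A$, let $t_A$ be its side, $n_A$ its number of sites, and $A^+$ the closed concentric cube of side $2t_A$. We write $i\in A$ for $x_i\in A$. For each $i\in A$, fix a conditioning set with

$$
\{j<i:x_j\in A^+\}\subset c_A(i)\subset\{1,\dots,i-1\}.\tag{2}
$$

We call the smallest choice *collar conditioning* and the largest *full conditioning*.

Fix a degree $\ell\ge0$. Let $\mathcal P\subset\Theta$ consist of the fields whose coordinates are polynomials of degree at most $\ell$, with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$, clipped to $[-b,b]$. Then $\log|\mathcal P|=O(\log n)$. For $\ell=0$ all these fields are constant. Given a partition $\mathcal T$ of $\mathscr D$ into dyadic cubes and fields $\vartheta_A\in\mathcal P$, set

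$$
q_{\mathcal T,\vartheta}(y)=\prod_{A\in\mathcal T}\ \prod_{i\in A}p_{\vartheta_A}(y_i\mid y_{c_A(i)}).\tag{3}
$$

*Remark 1.* As in Vecchia (1988), each factor conditions on earlier observations only. Hence (3) is a probability density for any choice of the $\vartheta_A$. With full conditioning and a common $\vartheta_A$, it is the exact residual factorization of Ma and Ma (2026, Theorem 1).

### 2.3 The tree prior

Starting from $\mathscr D$, each cube splits independently into its $2^d$ children with probability $\varrho=2^{-d-1}$. Splitting stops at level $H_n=\lceil\log^2n\rceil$. Given the tree, the $\vartheta_A$ are independent and uniform on $\mathcal P$. We write $\Pi$ for this prior and $|\mathcal T|$ for the number of leaves.

## 3 Posterior Inference

The marginal likelihood of a leaf is

$$
q_0(A)=|\mathcal P|^{-1}\sum_{\vartheta\in\mathcal P}\prod_{i\in A}p_\vartheta(y_i\mid y_{c_A(i)}).
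$$

Put $\Phi(A)=q_0(A)$ at level $H_n$, and at earlier levels put

$$
\Phi(A)=(1-\varrho)\,q_0(A)+\varrho\prod_{B\text{ child of }A}\Phi(B).\tag{4}
$$

Conditioning on the first split shows, by induction, that $\Phi:=\Phi(\mathscr D)$ is the marginal density of $y$. An exact posterior tree is drawn from the root down by stopping at $A$ with probability $(1-\varrho)q_0(A)/\Phi(A)$. This form of recursion is that of Willems et al. (1995), Wong and Ma (2010) and Ma and Ma (2026, Theorem 2).

*Remark 2.* Empty cubes have $\Phi(A)=1$, so at most $n(H_n+1)$ cubes are visited. Under collar conditioning, each needs one Cholesky factorization on the sites of $A^+$ per element of $\mathcal P$. The total cost is polynomial in $n$, with an exponent depending on $d,m,\ell$.

## 4 Theoretical results

### 4.1 Notation and assumptions

**Assumption 1.** The sites and their order are deterministic, and $n\ge2$. The sites are distinct if $v=0$. The kernels $G_k$ and the numbers $b,v$ are known.

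Random designs independent of the field and errors are covered by conditioning. Constants never depend on $n$, $v$, the sites or their order.

Let $\mathbf C_A$ be the covariance matrix of the noise-free part of (1) at the sites of $A$ when $\theta=0$. Define

$$
\gamma(A)=\min\{n_A,\ \log\det(I+\mathbf C_A/v)\},
$$

with $\gamma(A)=n_A$ if $v=0$. For $\theta,\theta'\in\Theta$ put

$$
\Delta_A(\theta,\theta')=\gamma(A)\max_{k\ge1}\sup_{A^+}|\theta_k-\theta_k'|^2+n_A\sup_{A^+}|\theta_0-\theta_0'|^2 .
$$

The *regret* of the tree model is $\operatorname{Reg}(\theta)=\operatorname{KL}(p_\theta\,\|\,\Phi)$. By the chain rule, it is the total expected excess log-score of the successive posterior predictive distributions over exact kriging with the true covariance.

### 4.2 The locality principle

**Theorem 1.** *Under Assumption 1, there is a constant $C$, depending only on $d$, $b$ and the kernels, with the following property. For all $\theta,\theta'\in\Theta$, every cube $A$ with $t_A\le1$, and all conditioning sets satisfying (2),*

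$$
\sum_{i\in A}\mathbb E_\theta\log\frac{p_\theta(y_i\mid y_1,\dots,y_{i-1})}{p_{\theta'}(y_i\mid y_{c_A(i)})}\ \le\ C\Big\{\Delta_A(\theta,\theta')+\log\frac2{t_A}\Big\}.\tag{5}
$$

If $\theta=\theta'$ on $A^+$, only the logarithm remains, however many observations lie in or near $A$. Neither field needs to be continuous, and no Markov property is used.

*Remark 3.* The logarithm is necessary, even under full conditioning. Take $v=1$, and let the sites alternate between $x\in A$ and a point $x'$ just outside $A^+$. Let $\theta=0$, and let $\theta'$ differ from it only through $\theta_0'(x')=b$. The signal covariance at $(x,x')$ is $\mathbf C=\sigma^2\mathbf 1\mathbf 1^\top+O(t_A^c)$ for some $c>0$. After $k$ visits to each point, with noise covariance $V$, the kriging weights of the two running means are

$$
e_1-(k\mathbf C+V)^{-1}Ve_1=\frac{V^{-1}\mathbf 1}{\mathbf 1^\top V^{-1}\mathbf 1}+O(k^{-1}+kt_A^c).
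$$

The leading terms differ under $\theta$ and $\theta'$. So the next visit to $x$ contributes at least $c'/k$ to (5) whenever $k_0\le k\le c't_A^{-c}$. For large $n$ these contributions sum to order $\log(1/t_A)$.

### 4.3 An oracle inequality

**Theorem 2.** *Under Assumption 1, for every $\theta\in\Theta$,*

$$
\operatorname{Reg}(\theta)\le C\min_{\mathcal T}\sum_{A\in\mathcal T}\Big\{\min_{\vartheta\in\mathcal P}\Delta_A(\theta,\vartheta)+\log\frac n{t_A}\Big\}.
$$

*The outer minimum is over dyadic partitions of depth at most $H_n$, and $C$ depends only on $d,b,\ell$ and the kernels.*

*Remark 4.* When $t_A$ is at least a fixed power of $1/n$, the dependence between a leaf and the rest of the field costs no more than the order $\log n$ already paid for the leaf's parameters. The theorem also covers fields with jumps.

### 4.4 The minimax regret of a design

A function belongs to $C^\beta(\Lambda)$ if its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $\Lambda$ on $\mathbb R^d$, and those of the top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $\Lambda$.

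**Assumption 2.** Fix $0<\beta\le\ell+1$ and $\Lambda>0$. The class $\Theta_\beta\subset\Theta$ and the effective count $N(A)$ of a dyadic cube are given by one of the following cases.

(a) *Noise-free data or unknown noise function.* Here $v\ge0$ is arbitrary, all coordinates of $\theta$ range over $C^\beta(\Lambda)$, and $N(A)=n_A$.

(b) *Known noise variance.* Here $n^{-a}\le v\le1$ for a fixed $a$, $\theta_0=0$, and the other coordinates range over $C^\beta(\Lambda)$. Call a dyadic cube $B$ *resolved* if $n_Bt_B^{2\nu}\ge v$. Then $N(A)$ is the largest number of resolved dyadic cubes $B\subset A$ having a common side length.

Call a dyadic cube $A\subset\mathscr D$ *heavy* if $N(A)\,t_A^{2\beta}\ge1$, and define

$$
\mathcal K_\beta=1+\#\{\text{heavy cubes}\}.
$$

Put $R_n=\mathcal K_\beta\log n$ in case (a) and $R_n=\mathcal K_\beta\log^2n$ in case (b).

**Theorem 3.** *Under Assumptions 1 and 2 there are $c,C,n_0>0$ such that, for every design with $n\ge n_0$ and every ordering,*

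$$
\frac{c\,\mathcal K_\beta}{\log n}\ \le\ \inf_q\sup_{\theta\in\Theta_\beta}\operatorname{KL}(p_\theta\,\|\,q)\ \le\ \sup_{\theta\in\Theta_\beta}\operatorname{Reg}(\theta)\ \le\ CR_n .
$$

*The infimum is over all probability densities on $\mathbb R^n$.*

The prior uses neither $\beta$ nor $\Lambda$. Both bounds refer to the same design, so the optimality is not only a worst-case statement over designs.

**Corollary 1.** *In the setting of Theorem 3, suppose that for each $j$ at most $C_02^{jd_0}$ dyadic cubes of level $j$ contain a site, where $d_0>0$. Let $N_*=n$ in case (a) and $N_*=\min\{n,(n/v)^{d_0/(2\nu+d_0)}\}$ in case (b). Then*

$$
\mathcal K_\beta\le CN_*^{\,d_0/(2\beta+d_0)},
$$

*where $C$ may also depend on $C_0$ and $d_0$.*

*Remark 5.* The exponent depends on the intrinsic dimension $d_0$ of the design, and its support need not be a manifold. For a regular grid, direct counting shows that this order is attained with $d_0=d$.

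### 4.5 Posterior contraction

**Corollary 2.** *In the setting of Theorem 3, let $M_n\to\infty$. Along any sequence of designs, uniformly over $\theta\in\Theta_\beta$,*

$$
\mathbb E_\theta\,\Pi\Big(-\log\int\sqrt{p_\theta\,q_{\mathcal T,\vartheta}}>M_nR_n\log n\ \Big|\ y\Big)\to0 .
$$

*If $m=1$, $v=0$, $\ell=0$ and conditioning is full, the same holds with $\sum_{A\in\mathcal T}\sum_{i\in A}\{\vartheta_{A,1}-\theta_1(x_i)\}^2$ in place of the negative log-affinity.*

## 5 Concluding Remarks

For the fields (1), the likelihood is local in both the data and the covariance on every fixed design. A tree model can therefore keep its exact recursion without assuming that cells are independent, and it is then minimax up to logarithmic factors.

The results have limits. They concern model (3), not the predictive-process or white-noise versions of ResTGP. Ranges and anisotropy vary only through the weights of finitely many known kernels. The constants depend on $d$, and the computation is polynomial but not linear in $n$. We have not determined the exact logarithmic factors in Theorem 3. Designs chosen in response to earlier observations are not covered.

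## References

Anderes, E. B. and Stein, M. L. (2011). Local likelihood estimation for nonstationary random fields. *J. Multivariate Anal.* 102.

Bebendorf, M. and Hackbusch, W. (2003). Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* 95.

Dahlhaus, R. (2000). A likelihood approximation for locally stationary processes. *Ann. Statist.* 28.

Giaquinta, M. and Giusti, E. (1982). On the regularity of the minima of variational integrals. *Acta Math.* 148.

Gramacy, R. B. and Lee, H. K. H. (2008). Bayesian treed Gaussian process models with an application to computer modeling. *J. Amer. Statist. Assoc.* 103.

Higdon, D., Swall, J. and Kern, J. (1999). Non-stationary spatial modeling. *Bayesian Statistics 6*.

Hoffmann, M. (1999). $L_p$ estimation of the diffusion coefficient. *Bernoulli* 5.

Kim, H.-M., Mallick, B. K. and Holmes, C. C. (2005). Analyzing nonstationary spatial data using piecewise Gaussian processes. *J. Amer. Statist. Assoc.* 100.

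Kirchner, K. and Bolin, D. (2022). Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. *Ann. Statist.* 50.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.

Li, C., Sun, S. and Zhu, Y. (2022). Fixed-domain posterior contraction rates for spatial Gaussian process model with nugget. arXiv:2207.10239.

Ma, P. and Ma, L. (2026). A residual tree Gaussian process modeling framework for high-dimensional data. arXiv:2610.02893.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

Schäfer, F., Katzfuss, M. and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.* 43.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

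Stein, M. L. (1988). Asymptotically efficient prediction of a random field with a misspecified covariance function. *Ann. Statist.* 16.

Stein, M. L. (2002). The screening effect in kriging. *Ann. Statist.* 30.

Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. *J. Roy. Statist. Soc. B* 50.

Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* 32.

Willems, F. M. J., Shtarkov, Y. M. and Tjalkens, T. J. (1995). The context-tree weighting method: basic properties. *IEEE Trans. Inform. Theory* 41.

Wong, W. H. and Ma, L. (2010). Optional Pólya tree and Bayesian inference. *Ann. Statist.* 38.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

Ye, C. and Ma, P. (2026). Bayesian treed Vecchia Gaussian process emulation via sequential Monte Carlo. arXiv:2610.36770.

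# Supplementary Material

Section S.1 proves two operator bounds, and Section S.2 uses them to localize kriging residuals. Sections S.3–S.5 prove the results of Section 4. We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, $g(D)$ for the Fourier multiplier with symbol $g$, and $\lesssim$ for inequality up to a constant.

## S.1 Ancillary results

The first result says that conjugating a cutoff by a Matérn kernel changes it by a small local term, a trace-class term and a term of bounded rank.

**Proposition P1.** *Let $g(\omega)=(t^2+\omega^\top\Sigma\omega)^{-\tau/2}$ with $\tau>0$ and $0<t\le1$. There are $C,L,r$, depending only on $d,\tau,\Sigma$, such that for every real $\chi\in C_c^\infty((-1,1)^d)$ and $0<\rho<1$,*

$$
g(D)\,\chi\,g(D)^{-1}=\chi+E+R+F\qquad\text{on }L^2(\mathbb R^d).
$$

*With $|\chi|=\|\chi\|_{C^L}$ and $V$ the $\rho$-neighbourhood of $\operatorname{supp}\nabla\chi$, the three terms satisfy:*

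(i) $E=\mathbf 1_VE\mathbf 1_V$ *and* $\|E\|\le C|\chi|\rho^{1/2}$;

(ii) $\|R\|_1\le C|\chi|\rho^{-L}$;

(iii) $\operatorname{rank}F\le r$ *and* $\|F\|\le C|\chi|t^{-\tau}$.

*Proof.* Let $H^s_c$ be the distributions in $H^s(\mathbb R^d)$ supported in $[-1,1]^d$. The embedding $H_c^s\to H_c^{s'}$ is trace class when $s-s'>d$, as Fourier series show. All bounds below are uniform in $t$.

*Low moments.* Fix an integer $k_0\ge\tau$. Choose $\varphi_\alpha\in C_c^\infty((-1,1)^d)$, $|\alpha|\le k_0$, dual to the monomials $z^\alpha$, and put $Jf=\sum_\alpha\langle f,z^\alpha\rangle\varphi_\alpha$. Write $\lambda=1/g$ and define $F=g(D)J\chi\lambda(D)$. The map $\lambda(D):L^2\to H^{-\tau}$ is bounded and $g\le t^{-\tau}$, so (iii) holds.

Let $\zeta$ be a smooth even cutoff that equals 1 on $|\omega|\le1$ and vanishes on $|\omega|\ge2$. Put $g_0=\zeta g$ and $g_1=g-g_0$, and split $\lambda=\lambda_0+\lambda_1$ in the same way.

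For $f\in H^s_c$, the moments of $(I-J)f$ vanish up to order $k_0$. Its Fourier transform is therefore at most $C_s|\omega|^{k_0}\|f\|_{H^s}$ on $|\omega|\le2$. Since $g\lesssim|\omega|^{-\tau}$, the map $g_0(D)(I-J):H_c^s\to L^2$ is bounded for every real $s$. So is $g_1(D)J$, and $g(D)(I-J)$ is bounded from $H_c^{-\tau}$ to $L^2$. Now

$$
\begin{aligned}
g(D)\chi\lambda(D)-F={}&g(D)(I-J)\chi\lambda_0(D)\\
&+\{g_0(D)(I-J)-g_1(D)J\}\chi\lambda_1(D)+g_1(D)\chi\lambda_1(D).
\end{aligned}
$$

The first term factors through $H_c^{d+1}\to H_c^{-\tau}$ and the second through $H_c^{-\tau}\to H_c^{-\tau-d-1}$. Both have trace norm $\lesssim|\chi|$.

*High frequencies.* In Fourier variables the third term has kernel $(2\pi)^{-d}g_1(\omega)\hat\chi(\omega-\xi)\lambda_1(\xi)$. Expand $g_1(\omega)$ about $\xi$, with a remainder of order $M=3d+1$. This gives

$$
g_1(D)\chi\lambda_1(D)=\chi\,(1-\zeta)^2(D)+\sum_{1\le|\alpha|<M}(\partial^\alpha\chi)\,b_\alpha(D)+R',
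$$

where $b_\alpha$ is a constant multiple of $\lambda_1\partial^\alpha g_1$.

Use the integral form of the Taylor remainder, Peetre's inequality and the decay of $\hat\chi$. For $L$ large they bound the Fourier kernel of $R'$, and its derivatives up to order $2d$, by $C|\chi|(1+|\omega|+|\xi|)^{-M}$. Let $\mathsf H=|\omega|^2-\Delta_\omega$. Then $\mathsf H^dR'$ and $\mathsf H^{-d}$ are both Hilbert–Schmidt, so $\|R'\|_1\lesssim|\chi|$. The operator $\chi\{1-(1-\zeta)^2\}(D)$ factors through $H_c^{d+1}\to L^2$ and obeys the same bound.

Each $b_\alpha$ is a symbol of order $-1$, and hence of order $-1/2$. By the kernel estimate for such symbols (E. M. Stein 1993, Chapter VI, §4), its convolution kernel is an integrable function $K_\alpha$ with

$$
|\partial^\eta K_\alpha(z)|\le C_{\eta,s}|z|^{1/2-d-|\eta|}(1+|z|)^{-s}\quad\text{for all }\eta\text{ and }s\ge0 .
$$

Cut $K_\alpha$ smoothly at radius $\rho$. The inner part is supported in $|z|<\rho$ and has $L^1$ norm $\lesssim\rho^{1/2}$. These inner parts, multiplied by $\partial^\alpha\chi$, define $E$ and give (i). The outer part maps $L^2$ into $H^{d+1}$ with norm $\lesssim\rho^{-d-1}$, so it becomes trace class after multiplication by $\partial^\alpha\chi$. Collecting all trace-class terms in $R$ gives (ii). ∎

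The term $F$ may have a large norm. Triangularity reduces its effect to a logarithm.

**Proposition P2.** *Let $\mathbf X=\mathbf Y+\mathbf F$ be an upper triangular real matrix with $|\mathbf X_{ii}|\le1$. Suppose that $\operatorname{rank}\mathbf F\le r$ and $\|\mathbf F\|\le f$, where $f\ge1$. Then*

$$
\sum_i|\mathbf F_{ii}|\le(\|\mathbf Y\|+4)\,r\log(1+f^2).
$$

*Proof.* By the singular value decomposition, $\mathbf F_{ji}=u_j^\top w_i$ with $u_j,w_i\in\mathbb R^r$, $\sum u_ju_j^\top\preceq fI$ and $\sum w_iw_i^\top\preceq fI$. Put

$$
U_i=f^{-1}I+\sum_{j\ge i}u_ju_j^\top,\qquad W_i=f^{-1}I+\sum_{j\le i}w_jw_j^\top .
$$

The block of $\mathbf X$ with rows $\ge i$ and columns $\le i$ is zero except for $\mathbf X_{ii}$. The same block of $\mathbf F$ therefore has norm at most $\|\mathbf Y\|+1$.

Write $U_i=P^\top P$, where $P$ stacks the rows $u_j^\top$, $j\ge i$, on $f^{-1/2}I$. Write $W_i=Q^\top Q$ in the same way. One of the four blocks of $PQ^\top$ is the block of $\mathbf F$ just considered, and the other three have norm at most 1. Thus $\|U_i^{1/2}W_i^{1/2}\|=\|PQ^\top\|\le\|\mathbf Y\|+4$, and

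$$
|u_i^\top w_i|\le(\|\mathbf Y\|+4)\,(u_i^\top U_i^{-1}u_i)^{1/2}(w_i^\top W_i^{-1}w_i)^{1/2}.
$$

As in Lai and Wei (1982),

$$
w_i^\top W_i^{-1}w_i=1-\frac{\det W_{i-1}}{\det W_i}\le\log\frac{\det W_i}{\det W_{i-1}} .
$$

These terms sum to at most $r\log(1+f^2)$, and so do the terms $u_i^\top U_i^{-1}u_i$. The Cauchy–Schwarz inequality completes the proof. ∎

## S.2 Localization of kriging residuals

Identify $\mu\in\mathbb R^n$ with the measure $\sum_j\mu(j)\delta_{x_j}$, and define

$$
T\mu=(G_1*\mu,\dots,G_m*\mu,\sqrt v\,\mu)\in L^2(\mathbb R^d)^m\oplus\mathbb R^n .
$$

A function $\chi$ on $\mathbb R^d$ acts on this space by multiplication, and on $\mathbb R^n$ through its values $\chi(x_j)$. The operator $e^\theta$ multiplies component $k$ by $e^{\theta_k}$ and the last component by $e^{\theta_0(x_j)}$. Then

$$
\operatorname{cov}_\theta(\mu^\top y,\mu'^\top y)=\langle e^\theta T\mu,T\mu'\rangle .
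$$

Fix $\theta\in\Theta$. Let $s_i^2=\operatorname{var}_\theta(y_i\mid y_1,\dots,y_{i-1})$, let $\mu_i^\top y$ be the standardized kriging residual of $y_i$, and put $\psi_i=T\mu_i$. The vector $\mu_i$ is supported on $\{1,\dots,i\}$, and $\mu_i(i)=1/s_i$. The vectors $e^{\theta/2}\psi_i$ are orthonormal.

**Proposition P3.** *Let $A$ have side $t\le1$, and let $A'$ be the closed concentric cube of side $3t/2$. Then*

$$
\sum_{i\in A}\|\mathbf 1_{\mathbb R^d\setminus A'}\,\psi_i\|^2\lesssim\log(2/t).
$$

*Proof.* Translate and rescale so that $A$ has closure $[-\frac12,\frac12]^d$. After the corresponding unitary dilation, component $k$ of $T\mu$ is $t^{\nu_k}g_k(D)\mu$, with $g_k(\omega)=(t^2+\omega^\top\Sigma_k\omega)^{-\tau_k/2}$. Applying Proposition P1 to each component gives

$$
T(\chi\mu)=(\chi+E+R+F)\,T\mu ,\tag{S.1}
$$

where $E,R,F$ vanish on the summand $\mathbb R^n$.

Suppose $0\le\chi\le1$, and put $\mathbf X_{ji}=\langle e^\theta\psi_j,T(\chi\mu_i)\rangle$. The vector $\chi\mu_i-\chi(x_i)\mu_i$ is supported on indices below $i$. Hence $\mathbf X$ is upper triangular and $\mathbf X_{ii}=\chi(x_i)$.

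Let $\mathbf F_{ji}=\langle e^\theta\psi_j,F\psi_i\rangle$. The matrices $\mathbf F$ and $\mathbf X-\mathbf F$ are the compressions of $e^{\theta/2}Fe^{-\theta/2}$ and $e^{\theta/2}(\chi+E+R)e^{-\theta/2}$ to an orthonormal family. Proposition P2 therefore gives

$$
\sum_i|\mathbf F_{ii}|\lesssim(1+\|E\|+\|R\|)\log(2+\|F\|).\tag{S.2}
$$

Define $u(s)=\sum_{i\in A}\|\mathbf 1_{\{|z|_\infty>s\}}\psi_i\|^2$. Take $\frac12\le s<s+\delta\le\frac34$. Choose $\chi$ equal to 1 on $\{|z|_\infty\le s+\delta/3\}$, supported in $\{|z|_\infty<s+\delta\}$, and with $|\chi|\lesssim\delta^{-L}$. Given $\epsilon>0$, choose $\rho=c_\epsilon\delta^{2L}<\delta/3$ so that $\|E\|\le e^{-2b}\epsilon$. Then $V\subset\{|z|_\infty>s\}$.

For $i\in A$ we have $\mathbf X_{ii}=1=\langle e^\theta\psi_i,\psi_i\rangle$. By (S.1),

$$
\langle e^\theta\psi_i,(1-\chi)\psi_i\rangle=\langle e^\theta\psi_i,E\psi_i\rangle+\langle e^\theta\psi_i,R\psi_i\rangle+\mathbf F_{ii}.
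$$

Sum over $i\in A$. The left side is at least $e^{-b}u(s+\delta)$. The first term on the right contributes at most $e^b\|E\|u(s)$. The second contributes at most $e^b\|R\|_1$, by orthonormality. With (S.2) we obtain

$$
u(s+\delta)\le\epsilon\,u(s)+C_\epsilon\,\delta^{-L'}\log(2/t),\qquad L'=2L^2+L+1 .
$$

The exponent $L'$ does not depend on $\epsilon$, so we may take $\epsilon=2^{-L'-1}$. Iterating along the radii $\frac12+2^{-j-2}$, as in Giaquinta and Giusti (1982), gives

$$
u(3/4)\le\epsilon^ku(1/2)+C\log(2/t)\sum_{j<k}2^{-j}.
$$

Since $u(1/2)\le e^bn<\infty$, letting $k\to\infty$ proves the claim. ∎

**Proposition P4.** *Let $\tilde s_i^2=\operatorname{var}_\theta(y_i\mid y_{c_A(i)})$, with $c_A(i)$ as in (2). Then $\sum_{i\in A}\log(\tilde s_i/s_i)\lesssim\log(2/t)$.*

*Proof.* Keep the rescaling. Fix $\rho=1/20$ and a cutoff $0\le\chi\le1$ that equals 1 on $\{|z|_\infty\le5/6\}$ and is supported in $(-1,1)^d$. Let $P$, $Q$ and $S$ have the respective columns

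$$
e^{\theta/2}\psi_i,\qquad e^{\theta/2}(\chi+E+R)\psi_i,\qquad e^{\theta/2}T(\chi\mu_i),\qquad i\in A .
$$

Apply Gram–Schmidt, in increasing order of $i$, to the variables $(\chi\mu_i)^\top y$. The residual at step $i$ is $y_i/s_i$ plus a combination of earlier observations in $A^+$. Its variance is thus at least $\tilde s_i^2/s_i^2$, and

$$
2\sum_{i\in A}\log(\tilde s_i/s_i)\le\log\det S^*S .
$$

By (S.1), $S-Q$ has rank at most a constant $r$, and $\log(1+\|S\|)\lesssim\log(2/t)$. This settles the case $n_A\le r$. Otherwise, the singular value inequality $\sigma_{k+r}(S)\le\sigma_k(Q)$ and the bound $\log x\le x-1$ give

$$
\log\det S^*S\le2r\log(1+\|S\|)+\|Q\|_F^2-n_A+r .
$$

Since $P$ has orthonormal columns and $\mathbf X_{ii}=1$ for $i\in A$,

$$
\|Q\|_F^2-n_A=-2\sum_{i\in A}\mathbf F_{ii}+\|Q-P\|_F^2 .
$$

The first term is $\lesssim\log(2/t)$ by (S.2). The operators $1-\chi$ and $E$ act only on $\{|z|_\infty>3/4\}$, so the second term is $\lesssim u(3/4)+\|R\|_1^2$. Proposition P3 completes the proof. ∎

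## S.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Construct $\mu_i,\psi_i,s_i,\tilde s_i$ under $\theta'$, and put $\delta_i=\|(e^\theta-e^{\theta'})\psi_i\|$. Note that $\delta_i\lesssim1$.

Under $\theta$, let $\mu_i^\top y$ have conditional mean $h=\eta^\top y$ and conditional variance $\kappa$ given $y_1,\dots,y_{i-1}$. The two covariance forms are within a factor $e^{2b}$ of each other, so $\kappa\in[e^{-2b},e^{2b}]$. Under $\theta'$ the residual is uncorrelated with the past. Hence

$$
\operatorname{var}_\theta h=\langle e^\theta\psi_i,T\eta\rangle=\langle(e^\theta-e^{\theta'})\psi_i,T\eta\rangle\le e^{b/2}\delta_i(\operatorname{var}_\theta h)^{1/2},
$$

and

$$
|\operatorname{var}_\theta h+\kappa-1|=|\langle(e^\theta-e^{\theta'})\psi_i,\psi_i\rangle|\lesssim\delta_i .
$$

It follows that $\operatorname{var}_\theta h\lesssim\delta_i^2$ and $\kappa-1-\log\kappa\lesssim\delta_i^2$.

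Put $\alpha=s_i/\tilde s_i\le1$. The standardized $\theta'$-residual of $y_i$ given $y_{c_A(i)}$ equals $\alpha\mu_i^\top y+w$. Here $w$ is a linear function of the past with $\operatorname{var}_{\theta'}w=1-\alpha^2\le2\log(1/\alpha)$. The $i$th term of (5) is therefore

$$
\tfrac12\{\operatorname{var}_\theta(\alpha h+w)+\alpha^2\kappa-1-\log(\alpha^2\kappa)\}\lesssim\delta_i^2+\log(\tilde s_i/s_i).
$$

Proposition P4 bounds the sum of the logarithms. To bound $\sum\delta_i^2$, let $\psi_i^{\rm s}$ denote the first $m$ components of $\psi_i$. Then

$$
\delta_i^2\lesssim\|\psi_i^{\rm s}\|^2\max_{k\ge1}\sup_{A^+}|\theta_k-\theta_k'|^2+\sup_{A^+}|\theta_0-\theta_0'|^2+\|\mathbf 1_{\mathbb R^d\setminus A^+}\psi_i\|^2 .
$$

Proposition P3 bounds the sum of the last terms. It remains to show that $\sum_{i\in A}\|\psi_i^{\rm s}\|^2\lesssim\gamma(A)$.

The bound by a multiple of $n_A$ is immediate. For $v>0$ put $v_i=ve^{\theta_0'(x_i)}$. The $i$th error contributes $v_i/s_i^2$ to the unit variance of the residual, so

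$$
\|\psi_i^{\rm s}\|^2\lesssim1-v_i/s_i^2\le\log(s_i^2/v_i).
$$

Conditioning only on earlier sites in $A$ increases $s_i^2$. The product of those larger variances is the determinant of the covariance matrix of the observations in $A$. Thus

$$
\sum_{i\in A}\log(s_i^2/v_i)\le\log\det(I+e^{2b}\mathbf C_A/v)\le e^{2b}\log\det(I+\mathbf C_A/v).\qquad∎
$$

*Proof of Theorem 2.* For each $(\mathcal T,\vartheta)$ we have $\Phi\ge\Pi(\mathcal T,\vartheta)\,q_{\mathcal T,\vartheta}$ and $-\log\Pi(\mathcal T,\vartheta)\lesssim|\mathcal T|\log n$. Hence

$$
\operatorname{Reg}(\theta)\le\operatorname{KL}(p_\theta\,\|\,q_{\mathcal T,\vartheta})+C|\mathcal T|\log n .
$$

By (3), the divergence is the sum over the leaves of the left side of (5) with $\theta'=\vartheta_A$. Apply Theorem 1 to each leaf. ∎

## S.4 Proof of Theorem 3

Write $\tau=\nu+d/2$. At $\theta=0$ the signal variance of $\mu^\top y$ is comparable to $\|\mu\|_{H^{-\tau}}^2$.

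### S.4.1 Upper bound

We first show that, in case (b),

$$
\gamma(A)\lesssim\{1+N(A)\}\log^2n.\tag{S.3}
$$

Take a compactly supported orthonormal wavelet basis $(\phi_{jl})_{j\ge0}$ of regularity greater than $\tau$, with the scaling functions included at $j=0$. Then $\|\mu\|_{H^{-\tau}}^2\asymp\sum_{j,l}2^{-2j\tau}\mu(\phi_{jl})^2$ (Meyer 1992). So $\mathbf C_A$ is dominated by a sum of rank-one matrices, one for each wavelet.

The function $\log\det(I+\cdot)$ is monotone and subadditive on positive semidefinite matrices. Also $|\phi_{jl}|\lesssim2^{jd/2}$, and at each level the wavelet supports and the dyadic cubes have bounded overlap. Therefore

$$
\gamma(A)\lesssim\sum_{B\text{ dyadic}}\log(1+z_B),\qquad z_B=n_{A\cap B}\,t_B^{2\nu}/v .
$$

Since $z_B\le n^{1+a}t_B^{2\nu}$, the cubes with $z_B\ge1$ occupy $O(\log n)$ levels, and each contributes $O(\log n)$. Each is an ancestor of $A$ or a resolved subcube of $A$, so there are at most $1+N(A)$ of them per level.

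The values of $z$ at the children of $B$ sum to $2^{-2\nu}z_B$. A maximal cube with $z_B<1$, together with all its descendants, therefore contributes $O(1)$. Such a cube is the root or a child of a cube with $z\ge1$. This proves (S.3).

In both cases, the parent of a heavy cube is heavy. Since $N(A)\le n$, heavy cubes have side at least $n^{-1/(2\beta)}$. Let $\mathcal T^*$ split exactly the heavy cubes. Its depth is $O(\log n)$, which is below $H_n$ for $n\ge n_0$. It has at most $2^d\mathcal K_\beta$ leaves, and each leaf satisfies $N(A)t_A^{2\beta}<1$.

On each leaf, take the Taylor polynomial of $\theta$ of degree $\lceil\beta\rceil-1$ at the centre, round its coefficients and clip it. For $n\ge n_0$ this gives $\vartheta_A^*\in\mathcal P$ with $\sup_{A^+}|\theta-\vartheta^*_A|\lesssim t_A^\beta+1/n$. In case (b) its zeroth coordinate is exactly zero. Thus $\Delta_A(\theta,\vartheta_A^*)\lesssim1$ in case (a), and $\Delta_A(\theta,\vartheta_A^*)\lesssim\log^2n$ in case (b) by (S.3). Theorem 2 gives $\operatorname{Reg}(\theta)\lesssim R_n$.

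### S.4.2 Lower bound

For any random element $\theta$ of a finite subset of $\Theta_\beta$, the minimax regret is at least the mutual information $I(\theta;y)$ (see Yang and Barron 1999). Two constant fields that change the variance of $y_1$ by a fixed factor show that it is at least a positive constant. We may therefore assume that $\mathcal K_\beta$ exceeds a large constant.

Let $t_0$ be a small constant, fixed below. Only boundedly many cubes have side above $t_0$, and heavy cubes occupy $O(\log n)$ levels. So some side $t\le t_0$ is shared by at least $c\mathcal K_\beta/\log n$ heavy cubes. Keep those in the most populated residue class modulo 3, and call this family $\mathcal A$.

For a cube $A$, let $\varphi_A$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It equals 1 on $A^+$ and is supported inside the concentric cube of side $3t_A$. The supports for $A\in\mathcal A$ are disjoint. Draw independent fair bits $\xi_A\in\{0,1\}$, and give every free coordinate of $\theta$ the value

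$$
\epsilon\sum_{A\in\mathcal A}\xi_A\varphi_A,\qquad\epsilon=c_1t^\beta .
$$

For small $c_1$ these fields lie in $\Theta_\beta$. By independence, $I(\xi;y)\ge\sum_AI(\xi_A;y)$. It suffices to bound each term below by a constant.

Fix $A\in\mathcal A$ and put $D=\lceil3^{-d}t^{-2\beta}\rceil$. We claim that there is a $D$-dimensional space $\mathcal W$ of vectors $\mu$, supported on the sites of $A$, on which the components with a free coordinate carry a fixed fraction of $\|T\mu\|^2$.

In case (a) all components are free, and any $D$ sites of $A$ will do.

In case (b), choose $D$ resolved subcubes $B$ of a common side $s$ in one residue class modulo 3. Let $\mathcal W$ consist of the vectors $\mu=\sum_Ba_B\,n_B^{-1}\sum_{j\in B}\delta_{x_j}$. The nugget variance of $\mu^\top y$ is $\sum_Ba_B^2v/n_B\le s^{2\nu}|a|^2$. The function $f=\sum_Ba_B\varphi_B$ satisfies $\mu(f)=|a|^2$. Interpolation between integer orders gives $\|f\|_{H^\tau}^2\lesssim s^{-2\nu}|a|^2$. Hence $\|\mu\|_{H^{-\tau}}^2\gtrsim s^{2\nu}|a|^2$, which proves the claim.

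Choose $\eta_1,\dots,\eta_D\in\mathcal W$ with the $T\eta_j$ orthonormal. Apply Proposition P3, with $\theta=0$, to the design formed by the sites of $A$ alone. Its residuals form an orthonormal basis of all vectors on those sites. The trace of the form $\|\mathbf 1_{\mathbb R^d\setminus A^+}T\mu\|^2$ on the subspace $\mathcal W$ is therefore at most $C\log(2/t)$. So the free components of the $T\eta_j$ have total squared norm at least $cD-C\log(2/t)$ inside $A^+$. We fix $t_0$ so that this is at least $cD/2$.

Let $Z=\sum_j(\eta_j^\top y)^2$. Because the bumps have disjoint supports, $\mathbb E(Z\mid\xi)$ is affine in $\xi$, and

$$
\Gamma:=\mathbb E(Z\mid\xi_A=1)-\mathbb E(Z\mid\xi_A=0)\gtrsim\epsilon D\gtrsim\sqrt D .
$$

Given $\xi$, the covariance matrix of $(\eta_j^\top y)_j$ lies between $I$ and $e^\epsilon I$. Thus the two variances $\sigma_e^2=\operatorname{var}(Z\mid\xi_A=e)$ are $\lesssim D+\epsilon^2D^2\lesssim D$.

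Let $f_0,f_1$ be the two conditional densities of $Z$, and put $H^2=\int(\sqrt{f_0}-\sqrt{f_1})^2$. Centring $Z$ at the midpoint of the two means and applying Cauchy–Schwarz gives

$$
\Gamma^2\le2H^2(\sigma_0^2+\sigma_1^2+\Gamma^2/2),
$$

so $H^2\gtrsim1$. Kullback–Leibler divergence dominates squared Hellinger distance, and the triangle inequality then gives $I(\xi_A;y)\ge I(\xi_A;Z)\ge H^2/4$. This proves the lower bound. ∎

## S.5 Proofs of the corollaries

*Proof of Corollary 1.* At any fixed level, $\sum_AN(A)\le n$. In case (b) this sum is also at most the total number of resolved cubes, which is bounded by

$$
\sum_{s\text{ dyadic}}\min\{C_0s^{-d_0},\ ns^{2\nu}/v\}\lesssim(n/v)^{d_0/(2\nu+d_0)} .
$$

In both cases, then, the number of heavy cubes of side $t$ is $\lesssim\min\{t^{-d_0},N_*t^{2\beta}\}$. Summing over dyadic $t$ gives the result. ∎

*Proof of Corollary 2.* Put $M=\sqrt{M_n}$. We have $\mathbb E_\theta\{\log(p_\theta/\Phi)\}_+\le\operatorname{Reg}(\theta)+1\lesssim R_n$. So the event $\mathcal E=\{\Phi\ge e^{-MR_n}p_\theta\}$ has probability at least $1-C/M$.

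The tree prior is a truncated subcritical branching process with bounded offspring, so $\Pi(|\mathcal T|>k)\le Ce^{-ck}$. Take $k=2MR_n/c$. The expected posterior mass of $\{|\mathcal T|>k\}$ on $\mathcal E$ is at most $Ce^{MR_n-ck}$, which tends to zero.

There are at most $\exp(Ck\log n)$ pairs $(\mathcal T,\vartheta)$ with $|\mathcal T|\le k$. Following Walker (2004), bound each posterior probability by its square root. Its expectation on $\mathcal E$ is then at most $e^{MR_n/2}\int\sqrt{p_\theta q_{\mathcal T,\vartheta}}$. The sum over pairs in the stated set is at most $\exp\{(CM-M^2)R_n\log n\}$, which tends to zero.

For the last assertion, transform $y$ into its standardized residuals under $\theta=0$. Then $q_{\mathcal T,\vartheta}$ becomes a centred Gaussian density with diagonal covariance $\mathbf D$, where $\mathbf D_{ii}=e^{\vartheta_{A,1}}$ for $i\in A$. The true covariance $\mathbf S$ and all such $\mathbf D$ have spectrum in $[e^{-b},e^b]$. Hence both the Kullback–Leibler divergence and the negative log-affinity are comparable to $\|\mathbf S-\mathbf D\|_F^2$.

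Let $\mathbf D^*$ correspond to the pair $(\mathcal T^*,\vartheta^*)$ of Section S.4.1. Theorem 1 gives $\|\mathbf S-\mathbf D^*\|_F^2\lesssim R_n$, and by construction $\sum_A\sum_{i\in A}\{\vartheta_{A,1}^*-\theta_1(x_i)\}^2\lesssim\mathcal K_\beta$. By the triangle inequality,

$$
\sum_{A\in\mathcal T}\sum_{i\in A}\{\vartheta_{A,1}-\theta_1(x_i)\}^2\lesssim-\log\int\sqrt{p_\theta\,q_{\mathcal T,\vartheta}}+R_n .
$$

The first assertion, applied with a constant multiple of $M_n$, completes the proof. ∎
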